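# Computing Shapley Values of Softmax Averages via Scale Sweeping

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted nearest-neighbor rules and softmax attention both predict with a normalized weighted average of the top $K$ among $N$ items. We give a deterministic algorithm that computes all $N$ Shapley values of such a predictor, to additive error $\varepsilon$, in time $N\cdot\mathrm{polylog}(N/\varepsilon)$. It covers the prediction itself, the squared loss and the smoothed logarithmic loss. The operation count depends neither on $K$ nor on the dynamic range of the weights, and $O(\log(N/\varepsilon))$ bits of precision suffice. Earlier algorithms are exponential in $K$, or polynomial in the magnitude of the weights or in $1/\varepsilon$. We replace the normalization by a sum of exponentials, show that each resulting term is either negligible or of logarithmic degree, and share the computation between consecutive scales.

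## 1 Introduction

The Shapley value is a standard way to divide credit for a prediction, whether among training points [GZ19] or among parts of an input [LL17]. Its definition averages over exponentially many subsets, so it is usually estimated by sampling. A prominent exception is the *unweighted* $K$-nearest-neighbor rule, for which Jia et al. [JDW+19] compute all $N$ values in time $O(N\log N)$.

Many predictors weight their neighbors and then normalize the weights. Examples include distance-weighted neighbor rules, kernel regression, nearest-neighbor language models [KLJ+20] and softmax attention. Here the effect of one item depends on the total weight of all the others, and the algorithm of [JDW+19] takes time $O(N^K)$. Later work has modified the prediction rule, or has tabulated the possible totals at a cost governed by the numerical size of the weights. This leaves a basic question: can the weighted rule be valued about as quickly as the unweighted one?

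We show that it can. At any given accuracy, the normalization is a superposition of exponentials, and each item varies in only polylogarithmically many of them. An exponential of a sum factors over the items, which removes the coupling. We call the resulting method *scale sweeping*, since it visits the exponentials in order of their scale and updates only what has changed.

### 1.1 Our contributions

Number the items $1,\dots,N$ in order of priority, nearest first. For a coalition $S\subseteq[N]$, let $S^K$ consist of its $\min(K,|S|)$ smallest indices. Given weights $w_i$ and labels $y_i$, the coalition predicts

$$
\hat y(S)=\frac{w_0y_0+\sum_{i\in S^K}w_iy_i}{w_0+\sum_{i\in S^K}w_i}. \tag{1}
$$

The optional *anchor* $(w_0,y_0)$ represents a prior, or a token that is never removed.

**Theorem 1 (Main; informal).** *For every $K$ and all positive weights, the $N$ Shapley values of $\hat y(S)$, of its squared loss, or of its smoothed logarithmic loss can be computed deterministically to error $\varepsilon$ with $O(N\log^5(N/\varepsilon))$ operations on floating-point numbers of precision $O(\log(N/\varepsilon))$. The same holds for Banzhaf and Beta values.*

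The weights need not decrease with the index, and their ratios may be arbitrarily large. For softmax weights, the bound is therefore uniform in the temperature. This gives a corresponding result for attention, in which deleting a token removes its query as well as its key and value.

**Theorem 2 (Attention; informal).** *Consider a self-attention layer with $n$ tokens, $H$ heads and a linear readout. At any temperature, the Shapley values of all tokens can be computed to error $\varepsilon$ with $Hn^2\cdot\mathrm{polylog}(Hn/\varepsilon)$ operations.*

Both bounds are within polylogarithmic factors of the time needed to read the weights. Logarithmic dependence on $1/\varepsilon$ matters because most values are small: in the unweighted classification game, the item of rank $i$ has value $O(1/i)$ [JDW+19].

Two restrictions are unavoidable. The values cannot be written out as exact fractions, which may have exponentially many bits [LP26]. Also, the same guarantee for a *thresholded* average would solve a #P-hard problem (Section 5.2).

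### 1.2 Related work

Wang, Mittal and Jia [WMJ24] single out normalization as the obstacle to valuing weighted neighbors. They avoid it by passing to hard-label classification with discretized weights, for which their exact algorithm is quadratic in $N$. Zhang, Liu and Gionis [ZLG25] obtain fast algorithms for a different game, in which weights are simulated by duplicating points.

The closest work is that of Lyu and Peng [LP26], who treat the normalized rule itself. They give a pseudo-polynomial exact algorithm for discretized inputs, and a certified approximation scheme whose cost is polynomial in $1/\varepsilon$. Their Proposition D.1 exhibits $n+1$ points with $n$-bit weights for which a Shapley value has a denominator of at least $2^{n-2}$ bits. We know of no published algorithm for general weights that is even polynomial in $K$, the input length and $\log(1/\varepsilon)$ together. For attention, Ethayarajh and Jurafsky [EJ21] show that the attention weights themselves are generally not Shapley values.

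Several of our ingredients are known. Conditioning on the displaced $K$-th neighbor follows [JDW+19, WMJ24]. Mohammadi, Chau and Muandet [MCM25] compute Shapley values of product games, without top-$K$ selection, through symmetric polynomials. Integral representations are a familiar way to take the expected logarithm of a sum [MS20], and our quadrature follows Beylkin and Monzón [BM10]. The sweep combines path copying [ST86] with reverse-mode differentiation [BS83].

## 2 Preliminaries

### 2.1 Top-$K$ averages

Throughout, $N\ge2$, $1\le K\le N$, $w_1,\dots,w_N>0$ and $w_0\ge0$. We set $\hat y(\emptyset)=y_0$, even when $w_0=0$. A *game* is a function $v:2^{[N]}\to\mathbb C$, and the games of interest have the form $v(S)=U(\hat y(S))$.

Soft-label accuracy has $U(x)=x$, with $y_i$ indicating a correct label. Regression has $U(x)=-(x-y_{\rm test})^2$. Log-likelihood has $U(x)=\log x$, where $y_i\in[\lambda,1]$ is the smoothed probability that item $i$ assigns to the correct answer.

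We will derive the polynomial cases from the logarithm, and for this we need complex labels. For $0<\lambda\le1$, call $y=(y_0,\dots,y_N)$ *$\lambda$-admissible* if

$$
\operatorname{Re}y_i\ge\lambda,\qquad |y_i|\le2,\qquad|\arg y_i|\le\pi/6\qquad\text{for all }i.
$$

The all-ones vector $\mathbf 1$ is admissible. Complex logarithms use the principal branch.

### 2.2 Shapley values as expectations

Fix a probability measure $\mu$ on $[0,1]$. Draw $p\sim\mu$, and form $T\subseteq[N]\setminus\{i\}$ by including each item independently with probability $p$. The *value* of item $i$ is

$$
\phi_i(v)=\mathbb E\,[\,v(T\cup\{i\})-v(T)\,]. \tag{2}
$$

These are the semivalues of [DNW81]. Uniform $\mu$ gives the Shapley value [Owe72]. The point mass at $1/2$ gives the Banzhaf value [WJ23], and a density proportional to $p^{\alpha-1}(1-p)^{\beta-1}$ gives a Beta value [KZ22].

We access $\mu$ only through the moments $\mu_{a,b}=\int p^a(1-p)^b\,d\mu$. They equal $2^{-a-b}$ in the Banzhaf case, and a ratio of rising factorials $(\alpha)_a(\beta)_b/(\alpha+\beta)_{a+b}$ in the other two. Each therefore costs $O(1)$ operations after $O(N)$ preprocessing.

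The map $\phi_i$ is linear, and

$$
|\phi_i(v)|\le2\|v\|_\infty. \tag{3}
$$

Adding $\Delta$ to $v(\emptyset)$ subtracts $\mu_{0,N-1}\Delta$ from every value, so our convention for the empty coalition loses no generality.

An *operation* is an arithmetic operation, a comparison or an evaluation of $\exp$ on floating-point numbers. *Precision* is the length of the mantissa. The magnitudes of the weights affect only the lengths of the integer exponents.

### 2.3 The advantage of product games

A *product game* has the form $g(S)=\prod_{i\in S^K}a_i$. We call it *damped* if

$$
|1-a_i|\le2(1-|a_i|)\qquad\text{for all }i. \tag{4}
$$

In particular $|a_i|\le1$. In a damped game, a factor can differ substantially from $1$ only by shrinking the product substantially. This is what will remove the dependence on $K$.

The numbers $0$ and $1$ satisfy (4). So does $e^{-z}$ whenever $z\ne0$ and $|\arg z|\le\pi/6$, because

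$$
|1-e^{-z}|\le|z|\int_0^1e^{-s\operatorname{Re}z}\,ds=\frac{|z|}{\operatorname{Re}z}\,\bigl(1-|e^{-z}|\bigr).
$$

### 2.4 Low numerical rank of the normalizer

If a coalition is split into parts of weights $a$ and $b$, its normalizer is $1/(a+b)$. On the integers up to $n$ this is a Hilbert matrix, which has full rank but numerical rank only $O(\log n\log(1/\varepsilon))$ [BT17]. The two parts thus interact through very few numbers. We need a factorization that works for all splits at once, and exponentials provide one.

Fix an integer $L\ge1$, and put $h=(\ln2)/L$ and $t_m=2^{m/L}$ for $m\in\mathbb Z$. We call $m$ a *scale*.

**Lemma 2.1.** *If $W>0$, $A\ne0$ and $|\arg A|\le\pi/6$, then*

$$
\Bigl|\log\frac AW-h\sum_{m\in\mathbb Z}\bigl(e^{-t_mW}-e^{-t_mA}\bigr)\Bigr|\le2^{-L}.
$$

The bound does not involve the magnitude of $W$ or $A$. Appendix A gives the proof.

## 3 The scale-sweeping algorithm

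Algorithm 1 computes the values of $\log\hat y$ for admissible labels. It is built from three objects. In defining them we assume $w_0>0$, which the algorithm arranges at the start.

**Windows.** For $0\le i\le N$, let

$$
I_i=\bigl\{m\in\mathbb Z:\ |m+L\lfloor\log_2w_i\rfloor|\le L^2\bigr\},\qquad\mathcal I=\bigcup_{i=0}^NI_i.
$$

Then $|\mathcal I|\le(N+1)(2L^2+1)$. For an admissible vector $z$, define

$$
a_{i,m}(z)=\begin{cases}1,&m<\min I_i,\\ e^{-t_mw_iz_i},&m\in I_i,\\ 0,&m>\max I_i.\end{cases}
$$

When $z$ and $m$ are fixed, we write $a_i$ for this number. We put $b_i=1-a_i$ and $b_{N+1}=0$.

**Cells.** The $N$ *cells* are the pairs $(j,K-1)$ with $K<j\le N$, and the pairs $(N+1,k)$ with $0\le k<K$. Their probabilities are, respectively,

$$
\pi_{j,K-1}=\binom{j-2}{K-1}\mu_{K,\,j-1-K},\qquad\pi_{N+1,k}=\binom{N-1}{k}\mu_{k,\,N-1-k}.
$$

Every cell has $k\le j-2$. Its *load* and its *coefficients* are

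$$
\Lambda_{j,k}=\frac k{j-1}\sum_{l=1}^{j-1}(1-|a_l|),\qquad\gamma_{j,k,r}=\binom kr\Big/\binom{j-2}r\quad(0\le r\le k).
$$

At each scale, every cell is either *kept* or *dropped*. The choice is *valid* if kept cells have load at most $2L$ and dropped cells have load at least $L$.

**Transfer matrices.** Let $R=44L$, and work with polynomials in $x$ modulo $x^{R+1}$. We write $[x^r]P$ for the coefficient of $x^r$ in $P$. For $1\le j\le N+1$, set

$$
\Gamma_j=\sum_{k:\,(j,k)\text{ kept}}\pi_{j,k}\sum_{r=0}^{\min(k,R)}\gamma_{j,k,r}\,x^{R-r},
$$

$$
M_j=\begin{pmatrix}1-b_jx&0&b_j\Gamma_j\\0&1-b_jx&-\Gamma_j\\0&0&1\end{pmatrix},\qquad E_j=\begin{pmatrix}1&b_j&0\\0&0&0\\0&0&0\end{pmatrix}.
$$

The estimate for item $i$ at the current scale is

$$
\psi_i=[x^R]\bigl(M_1\cdots M_{i-1}E_iM_{i+1}\cdots M_{N+1}\bigr)_{13}. \tag{5}
$$

We write $\psi_{i,m}(z)$ when the scale and labels need to be shown.

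> **Algorithm 1: Scale sweeping for the game $\log\hat y$**
>
> 1. Input: $K$, weights $w$, admissible labels $y$, accuracy parameter $L$.
> 2. If $w_0=0$, set $w_0\leftarrow2^{-L}\min_{i\ge1}w_i$.
> 3. Compute the windows, and sort $\mathcal I$.
> 4. **For** $z=\mathbf 1$ and $z=y$:
>    - Compute $a_{i,m}(z)$ for every $i$ and every $m\in I_i$.
>    - For each cell, find by binary search a scale at which its load crosses $3L/2$. Drop the cell from that scale onward (Section 4.4).
>    - Compute $\Phi_i(z)=h\sum_{m\in\mathcal I}a_{0,m}(z)\,\psi_{i,m}(z)$ for all $i$, by the forward and backward sweeps of Lemma 4.4.
> 5. Return $\Phi_i(\mathbf 1)-\Phi_i(y)$ for $i=1,\dots,N$.

## 4 Analysis

Here is the precise guarantee.

**Theorem 1 (Main).** *Let $\phi$ be the Shapley value, the Banzhaf value or a fixed Beta value, and let $0<\varepsilon<1$. In each case below, a deterministic algorithm working at precision $O(L)$ returns $\phi_1(v),\dots,\phi_N(v)$, each to additive error $\varepsilon$.*

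*(a) Let $v=\log\hat y$, with $\lambda$-admissible labels. Then $O(NL^4\log N)$ operations suffice, where $L=\Theta(\log(N/(\lambda\varepsilon)))$.*

*(b) Let $v=U(\hat y)$, with labels in $[-1,1]$. Suppose $U$ is a polynomial of degree $D\ge1$ whose coefficients have absolute sum at most $B$, where $B\ge1$. Then $O(DNL^4\log N)$ operations suffice, where $L=\Theta(D+\log(NB/\varepsilon))$.*

*The constants do not depend on $K$ or on the weights.*

Section 4.1 approximates $\log\hat y$ by damped product games. Section 4.2 evaluates one such game, and Section 4.3 evaluates all of them together. Section 4.4 concludes part (a). Part (b) reduces to $D$ instances of part (a), as shown in Appendix B.

### 4.1 Approximation by damped product games

**Theorem 3 (Product approximation).** *Let $w_0>0$, let $y$ be $\lambda$-admissible, and suppose $\lambda2^L\ge L$. Define*

$$
G_z(S)=h\sum_{m\in\mathcal I}a_{0,m}(z)\prod_{i\in S^K}a_{i,m}(z).
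$$

*Then*

$$
\|\log\hat y-(G_{\mathbf 1}-G_y)\|_\infty\le(10N+11)\,2^{-L}.
$$

*All product games in these sums are damped. For each $i$, the factor $a_{i,m}(z)$ changes at most $2L^2+2$ times as $m$ increases, and its modulus never increases.*

*Proof.* The last two sentences follow from the definitions and Section 2.3.

For the first claim, let $z\in\{\mathbf 1,y\}$. We begin by bounding the error of replacing $e^{-t_mw_iz_i}$ with $a_{i,m}(z)$, summed over all scales. Let $t_-$ and $t_+$ be the values of $t_m$ at the two ends of $I_i$. Then $t_-w_i\le2^{1-L}$ and $t_+w_i\ge2^L$. Below the window,

$$
h\sum_{m<\min I_i}|1-e^{-t_mw_iz_i}|\le2w_i\sum_{m<\min I_i}ht_m\le2w_it_-\le4\cdot2^{-L},
$$

since $ht_m\le t_{m+1}-t_m$. Above the window, comparison with an integral gives

$$
h\sum_{m>\max I_i}|e^{-t_mw_iz_i}|\le\int_{t_+}^\infty e^{-\lambda tw_i}\frac{dt}t\le\int_L^\infty e^{-s}\frac{ds}s\le2^{-L}.
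$$

So each item contributes at most $5\cdot2^{-L}$.

Now fix $S$, and let $A$ and $W$ be the numerator and denominator of (1). The number $A$ is nonzero and has argument at most $\pi/6$ in absolute value, so Lemma 2.1 applies. Both $e^{-t_mW}$ and $e^{-t_mA}$ are products over $\{0\}\cup S^K$.

Two products of numbers in the unit disk differ by at most the sum of the differences of their factors. Replacing every factor by $a_{i,m}(\mathbf 1)$ or $a_{i,m}(y)$ therefore changes the series in Lemma 2.1 by at most $10(N+1)2^{-L}$.

For $m\notin\mathcal I$ we have $a_{i,m}(\mathbf 1)=a_{i,m}(y)$ for all $i$, so the modified term vanishes. The remaining terms sum to $G_{\mathbf 1}(S)-G_y(S)$. ∎

### 4.2 From damping to logarithmic degree

Fix a damped product game $g$. For $i<j$, let $X_{ij}=[j-1]\setminus\{i\}$. Let $\sigma_k(X)$ be the average of $\prod_{l\in Z}a_l$ over the $k$-element subsets $Z$ of $X$.

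**Lemma 4.1.** *The cell probabilities sum to $1$, and*

$$
\phi_i(g)=\sum_{\text{cells }(j,k):\ j>i}\pi_{j,k}\,(b_j-b_i)\,\sigma_k(X_{ij}).
$$

*Proof.* Consider the coalition $T$ in (2).

Suppose first that $|T|=k<K$, which has probability $\pi_{N+1,k}$. Then $T$ is a uniform $k$-subset of $X_{i,N+1}$. Adding $i$ changes $g$ by $(a_i-1)\prod_{l\in T}a_l$, and $a_i-1=b_{N+1}-b_i$.

Otherwise, let $j$ be the $K$-th smallest element of $T$. If $j<i$, adding $i$ changes nothing. A given $j>i$ occurs when $T$ contains $j$ and exactly $K-1$ of the $j-2$ elements of $X_{ij}$. This has probability $\pi_{j,K-1}$, and those $K-1$ elements form a uniform subset $Z$ of $X_{ij}$. Item $i$ displaces $j$, so $g$ changes by $(a_i-a_j)\prod_{l\in Z}a_l$, and $a_i-a_j=b_j-b_i$.

For $i=1$ the cells describe all outcomes, so their probabilities sum to $1$. ∎

The average $\sigma_k$ has degree $k$, which can be as large as $N-1$. The next lemma shows that it is either negligible or well approximated in degree $O(L)$. Which alternative holds is decided by the load, and the load does not depend on $i$.

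**Lemma 4.2.** *Let $(j,k)$ be a cell of load $\Lambda$, let $i<j$, and write $X=X_{ij}$. Then:*

1. $|\sigma_k(X)|\le e^{1-\Lambda}$.
2. $\sigma_k(X)=\sum_{r=0}^k\gamma_{j,k,r}\,[x^r]\prod_{l\in X}(1-b_lx)$.
3. $\gamma_{j,k,r}\,[x^r]\prod_{l\in X}(1+|b_l|x)\le(4\Lambda)^r/r!$ *for* $0\le r\le k$.

*Proof.* The case $k=0$ is immediate. Otherwise let $n=|X|=j-2\ge k\ge1$ and $s=\sum_{l\in X}(1-|a_l|)$. The sum defining $\Lambda$ has one more term than $s$, and that term lies in $[0,1]$. Since $k\le n$ and $n+1\le2n$,

$$
\Lambda-1\le ks/n\le2\Lambda.
$$

By Maclaurin's inequality, the average product of $k$ distinct entries of a nonnegative list is at most the $k$-th power of the list's mean. Hence $|\sigma_k(X)|\le(1-s/n)^k\le e^{-ks/n}$, which gives (1).

For (2), expand $\prod_{l\in Z}(1-b_l)$. A fixed $r$-subset of $X$ lies in a uniform $k$-subset $Z$ with probability $\binom kr/\binom nr=\gamma_{j,k,r}$.

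For (3), this probability is at most $(k/n)^r$. By (4), the coefficient it multiplies is at most $(\sum_{l\in X}|b_l|)^r/r!\le(2s)^r/r!$. ∎

**Corollary 4.3.** *If the choice of kept cells is valid, then $|\psi_i-\phi_i(g)|\le6\cdot2^{-L}$ for all $i$.*

*Proof.* Multiply the row vector $(1,0,0)$ by the matrices in (5), from left to right. Just after $E_i$, it equals $(P,b_iP,0)$ with $P=\prod_{l=1}^{i-1}(1-b_lx)$. Each later $M_j$ adds $(b_j-b_i)\Gamma_jP$ to the third entry, and then multiplies $P$ by $1-b_jx$. Therefore

$$
\psi_i=\sum_{\text{kept }(j,k):\ j>i}\pi_{j,k}(b_j-b_i)\sum_{r=0}^{\min(k,R)}\gamma_{j,k,r}\,[x^r]\prod_{l\in X_{ij}}(1-b_lx). \tag{6}
$$

Compare this with Lemma 4.1. For a dropped cell, the omitted average has modulus at most $e^{1-L}\le3\cdot2^{-L}$. For a kept cell, the omitted terms total at most

$$
\sum_{r>R}\frac{(8L)^r}{r!}\le\sum_{r>R}\Bigl(\frac{8eL}r\Bigr)^r\le\sum_{r>R}2^{-r}\le2^{-L},
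$$

because $R\ge16eL$. Finally, $|b_j-b_i|\le2$ and the probabilities sum to $1$. ∎

### 4.3 Sharing work between scales

There may be $\Theta(NL^2)$ scales, so treating each separately would take quadratic time. However, the matrices change only $O(NL^2)$ times in total. One change can affect every $\psi_i$, but we need only the sums of these numbers over the scales.

**Lemma 4.4.** *Let $M_1,\dots,M_n$ and $E_1,\dots,E_n$, with $n\ge2$, be $3\times3$ matrices over a commutative ring that depend on an index $m$ in a finite ordered set $\mathcal I$. Suppose they are given by their initial values and a sorted list of $Q$ changes, each replacing one pair $(M_j,E_j)$. For any ring elements $\omega_m$, the $n$ sums*

$$
\sum_{m\in\mathcal I}\omega_m\bigl(M_1\cdots M_{i-1}E_iM_{i+1}\cdots M_n\bigr)_{13},\qquad i=1,\dots,n,
$$

*can be computed with $O(n+|\mathcal I|+Q\log n)$ ring additions and multiplications.*

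*Proof.* Take a balanced binary tree with leaves $1,\dots,n$. Each node will have a sequence of *records*, exactly one of which is current at each $m$.

*Forward sweep.* At the first index, create a record for every node. At each later index, create new records for the changed leaves and their ancestors. Records are created from the bottom up, and old ones are retained. A record of leaf $j$ stores $X=M_j$ and $E_j$. An internal record points to the current records of its left and right children, and stores the product $X=X'X''$ of their matrices. This creates $O(n+Q\log n)$ records.

*Backward sweep.* Give each record a second matrix $Y$, initially zero. Let $J$ be the matrix whose only nonzero entry is $J_{31}=1$. For each $m$, add $\omega_mJ$ to the matrix $Y$ of the root record current at $m$. Then visit the internal records in reverse order of creation, and update their left and right children by

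$$
Y'\leftarrow Y'+X''Y,\qquad Y''\leftarrow Y''+YX'.
$$

We claim that a record covering the leaves $a,\dots,b$ ends with

$$
Y=\sum_m\omega_m\,M_{b+1}\cdots M_n\,J\,M_1\cdots M_{a-1},
$$

where $m$ ranges over the indices at which the record is current. This holds at the root. For any other record, its set of indices is the disjoint union of those of the parent records pointing to it. The two updates supply exactly the sibling's factors, so the claim follows by induction on depth.

Since $\operatorname{tr}(PJ)=P_{13}$ and the trace is cyclic, the $i$-th required sum equals the sum of $\operatorname{tr}(E_iY)$ over the records of leaf $i$. Each record costs $O(1)$ ring operations. ∎

### 4.4 Assembling the guarantee

We now prove Theorem 1(a). Take $L=\lceil C\log_2(N/(\lambda\varepsilon))\rceil$ for a sufficiently large absolute constant $C$. In particular, $\lambda2^L\ge L$ and $\log|\mathcal I|=O(L)$.

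**Dropping cells.** Run the forward sweep once with the scalars $1-|a_l|$ at the leaves and addition at the internal nodes. Any load at any scale can then be evaluated with $O(\log N)$ operations, to error less than $1/2$.

For each cell, binary search finds consecutive scales of $\mathcal I$ at which the evaluated load passes from at most $3L/2$ to more than $3L/2$. We place sentinels of load $0$ and $\infty$ at the two ends. True loads are nondecreasing in $m$ by Theorem 3. Dropping the cell from the second scale onward is therefore valid at every scale.

We also drop $(N+1,k)$ as soon as some $(N+1,k')$ with $k'<k$ is dropped. This preserves validity, because the load is nondecreasing in $k$. Every value of $\Gamma_{N+1}$ is then a prefix sum over $k$, and these sums can be precomputed with $O(NL)$ operations.

**Running time.** A position $j\le N$ changes at most $2L^2+3$ times, counting the scale at which its cell is dropped. Position $N+1$ changes at most $K$ times. Thus $Q=O(NL^2)$.

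One ring operation takes $O(L^2)$ scalar operations by direct multiplication. Lemma 4.4, applied with $\omega_m=ha_{0,m}(z)$, therefore costs $O(NL^4\log N)$. Sorting the changes, forming the matrices and running the binary searches all fit within this bound.

**Error.** If line 2 changes the anchor, then $\hat y(S)$ moves by at most $4\cdot2^{-L}$ for nonempty $S$, and $\hat y(\emptyset)$ does not move. The logarithm is $\lambda^{-1}$-Lipschitz on $\{\operatorname{Re}z\ge\lambda\}$. Combining this with (3), Theorem 3 and Corollary 4.3, the error in exact arithmetic is at most

$$
\Bigl(\frac8\lambda+2(10N+11)+12h|\mathcal I|\Bigr)2^{-L}=O\bigl((\lambda^{-1}+NL)\,2^{-L}\bigr).
$$

Appendix C shows that rounding at precision $O(L)$ adds at most $2^{-L}$. For large enough $C$, the total is at most $\varepsilon$. ∎

## 5 Consequences

### 5.1 A full self-attention layer

For head $\ell$ and query $q$, let $w^\ell_{qi}\ge0$ be the exponentiated logit of token $i$, with zero denoting a masked token. We assume $w^\ell_{qq}>0$. Let $y^\ell_{qi}\in[-1,1]$ be the value vector of token $i$, projected on the readout for position $q$. When only the tokens in $S$ are retained, at their original positions, the layer outputs

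$$
v(S)=\sum_{\ell=1}^H\sum_{q\in S}\frac{\sum_{i\in S}w^\ell_{qi}\,y^\ell_{qi}}{\sum_{i\in S}w^\ell_{qi}}.
$$

**Theorem 2 (Attention).** *The $n$ Shapley values of $v$, and those of each of its $Hn$ summands, can be computed deterministically to error $\varepsilon$ with $O(Hn^2\log^5(2Hn/\varepsilon))$ operations.*

*Proof.* Fix $\ell$ and $q$. The summand is $\mathbb 1[q\in S]\,\hat y(S\setminus\{q\})$, where $\hat y$ has anchor $q$ and no truncation. Masked tokens have value zero. By (2), deleting them does not affect the other values. If fewer than two items remain besides $q$, we compute directly.

Let $i\ne q$. Conditional on $p$, the coalition in (2) contains $q$ with probability $p$, independently of its other members. The Shapley value of $i$ is therefore half of its value in the game $\hat y$ under $d\mu=2p\,dp$. This is a Beta value, and Theorem 1(b) computes it to error $\varepsilon/(Hn^2)$.

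The Shapley values of a game sum to its value on the full coalition minus its value on the empty one. This determines the value of $q$ to error $\varepsilon/(Hn)$. Summing over $\ell$ and $q$ completes the proof. ∎

### 5.2 Other utilities, and a limit

Theorem 1(b) extends to other efficiently computable utilities by polynomial approximation. A degree-$D$ polynomial bounded by a constant on $[-1,1]$ has coefficients of absolute sum $2^{O(D)}$, as its Chebyshev expansion shows. Together with (3), this gives two consequences.

- A fixed $U$ that is analytic near $[-1,1]$ has a uniform $\varepsilon$-approximation of degree $O(\log(2/\varepsilon))$, by Bernstein's theorem. The time remains $N\cdot\mathrm{polylog}(N/\varepsilon)$.
- A fixed Lipschitz $U$, such as the absolute loss, has one of degree $O(1/\varepsilon)$, by Jackson's theorem. The time is $N\cdot\mathrm{poly}(1/\varepsilon,\log N)$, still independent of $K$ and of the weights.

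Some restriction on $U$ is necessary for high precision. Take $K=N$, $y_0=-1$ and $y_i=1$ for $i\ge1$. Then $\mathbb 1[\hat y(S)\ge0]$ is the weighted majority game with quota $w_0$. Computing its Shapley values is #P-hard [DP94]. They are multiples of $1/N!$, so an algorithm polynomial in the input length and $\log(1/\varepsilon)$ would find them exactly in polynomial time.

## 6 Conclusion

Up to polylogarithmic factors, valuing a normalized weighted average costs no more than reading its weights. This holds for every neighborhood size and every temperature, at any inverse-polynomial accuracy. We have not optimized the logarithmic factors or evaluated the algorithm empirically. A natural next question is whether a nearly linear bound, independent of $K$, holds when each player owns several items.

## References

- [BM10] G. Beylkin and L. Monzón. Approximation by exponential sums revisited. *Applied and Computational Harmonic Analysis*, 2010.
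- [BS83] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 1983.
- [BT17] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 2017.
- [DNW81] P. Dubey, A. Neyman and R. J. Weber. Value theory without efficiency. *Mathematics of Operations Research*, 1981.
- [DP94] X. Deng and C. H. Papadimitriou. On the complexity of cooperative solution concepts. *Mathematics of Operations Research*, 1994.
- [EJ21] K. Ethayarajh and D. Jurafsky. Attention flows are Shapley value explanations. *ACL*, 2021.
- [GZ19] A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.
- [Hig02] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, second edition. SIAM, 2002.
- [JDW+19] R. Jia, D. Dao, B. Wang, et al. Efficient task-specific data valuation for nearest neighbor algorithms. *PVLDB*, 2019.
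- [KLJ+20] U. Khandelwal, O. Levy, D. Jurafsky, L. Zettlemoyer and M. Lewis. Generalization through memorization: Nearest neighbor language models. *ICLR*, 2020.
- [KZ22] Y. Kwon and J. Zou. Beta Shapley: A unified and noise-reduced data valuation framework for machine learning. *AISTATS*, 2022.
- [LL17] S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
- [LP26] Z. Lyu and L. Peng. Exact and certified Data Shapley for weighted nearest neighbor regression. arXiv:2607.11956, 2026.
- [MCM25] M. Mohammadi, S. L. Chau and K. Muandet. Computing exact Shapley values in polynomial time for product-kernel methods. Preprint, 2025.
- [MS20] N. Merhav and I. Sason. An integral representation of the logarithmic function with applications in information theory. *Entropy*, 2020.
- [Owe72] G. Owen. Multilinear extensions of games. *Management Science*, 1972.
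- [ST86] N. Sarnak and R. E. Tarjan. Planar point location using persistent search trees. *Communications of the ACM*, 1986.
- [WJ23] J. T. Wang and R. Jia. Data Banzhaf: A robust data valuation framework for machine learning. *AISTATS*, 2023.
- [WMJ24] J. T. Wang, P. Mittal and R. Jia. Efficient Data Shapley for weighted nearest neighbor algorithms. *AISTATS*, 2024.
- [ZLG25] G. Zhang, Q. Liu and A. Gionis. Shapley-based data valuation for weighted $k$-nearest neighbors. *NeurIPS*, 2025.

## Guide to the Appendix

- Appendix A proves the quadrature bound, Lemma 2.1.
- Appendix B reduces polynomial utilities to logarithms, proving Theorem 1(b).
- Appendix C bounds the rounding errors.
- Appendix D gives a simpler algorithm for weights of moderate range, which also handles products of several attention heads.

## A Proof of the quadrature bound

Let $f(s)=e^{-We^s}-e^{-Ae^s}$. This function and all its derivatives decay at least exponentially as $s\to\pm\infty$. The transform

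$$
F(z)=\int_{\mathbb R}f(s)e^{zs}\,ds
$$

is analytic for $\operatorname{Re}z>-1$. For $\operatorname{Re}z>0$, Euler's integral for the Gamma function gives $F(z)=\Gamma(z)(W^{-z}-A^{-z})$. The identity extends to $\operatorname{Re}z>-1$ by analytic continuation. Letting $z\to0$ yields $F(0)=\log(A/W)$.

Since $t_m=e^{mh}$, Poisson summation gives

$$
h\sum_{m\in\mathbb Z}\bigl(e^{-t_mW}-e^{-t_mA}\bigr)=\sum_{k\in\mathbb Z}F(\mathrm i\theta_k),\qquad\theta_k=\frac{2\pi k}h.
$$

For $k\ne0$ we have $|\theta_k|\ge9|k|L$. When $|\theta|\ge9$,

$$
|\Gamma(\mathrm i\theta)|^2=\frac\pi{\theta\sinh\pi\theta}\le e^{-\pi|\theta|}.
$$

Moreover, $|W^{-\mathrm i\theta}|=1$ and $|A^{-\mathrm i\theta}|\le e^{\pi|\theta|/6}$. Thus $|F(\mathrm i\theta_k)|\le2e^{-\pi|\theta_k|/3}\le2e^{-9|k|L}$. The terms with $k\ne0$ total at most $4e^{-9L}/(1-e^{-9})\le2^{-L}$. ∎

## B Polynomial utilities

Write $U(x)=\sum_{r=0}^Du_rx^r$. Set

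$$
L_0=\lceil\log_2(16B/\varepsilon)\rceil,\qquad\rho=2^{-\lceil L_0/D\rceil},\qquad\zeta_s=e^{2\pi\mathrm is/D}\quad(s=1,\dots,D).
$$

Then $\rho\le1/2$ and $2^{-L_0-D}\le\rho^D\le2^{-L_0}$.

The labels $1-\rho\zeta_sy_i$ lie within distance $1/2$ of $1$, so they are $\tfrac12$-admissible. Their average (1) is $1-\rho\zeta_s\hat y(S)$. Hence Theorem 1(a) applies to each of the games

$$
v_s=\log(1-\rho\zeta_s\hat y)=-\sum_{n\ge1}\frac{(\rho\zeta_s\hat y)^n}n.
$$

For $1\le r\le D$, averaging over the roots of unity selects the terms with $n\equiv r\pmod D$:

$$
-\frac r{D\rho^r}\sum_{s=1}^D\zeta_s^{-r}v_s=\hat y^r+\sum_{l\ge1}\frac r{r+lD}\,\rho^{lD}\,\hat y^{r+lD}.
$$

The last sum has modulus at most $2\rho^D$. With $c_s=-D^{-1}\sum_{r=1}^Dru_r\rho^{-r}\zeta_s^{-r}$, it follows that

$$
\Bigl\|U(\hat y)-u_0-\sum_sc_sv_s\Bigr\|_\infty\le2B\,2^{-L_0}\le\frac\varepsilon8,\qquad\sum_s|c_s|\le DB\,2^{L_0+D}.
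$$

Constant games have value zero. By (3), $\sum_sc_s\phi_i(v_s)$ is within $\varepsilon/4$ of $\phi_i(U(\hat y))$.

It remains to compute each $\phi_i(v_s)$ to error $\varepsilon/(4DB\,2^{L_0+D})$ and to form this combination. That takes $D$ calls to part (a), each with $L=O(D+\log(NB/\varepsilon))$. All numbers in the final combination have modulus $2^{O(L)}$, so precision $O(L)$ suffices for it as well. This proves Theorem 1(b). ∎

## C Finite precision

Fix the decisions to keep or drop cells. The computation of $\Phi_i(z)$ is then a circuit of additions and multiplications, with exact sign changes. Its inputs are $0$, $1$ and the numbers $b_{i,m}$, $\omega_m$ and $\pi_{j,k}\gamma_{j,k,r}$.

Let $u=2^{-C'L}$, where $C'$ is a large constant. At precision $O(L)$, complex addition and multiplication have relative error at most $u$ in modulus [Hig02, Lemma 3.5].

The inputs can be obtained to the same relative error with $O(L)$ guard bits. For the probabilities and coefficients, this holds because they are products and quotients of $O(N)$ positive numbers. Inside a window, $\xi=t_mw_iz_i$ satisfies $\operatorname{Re}\xi\ge\lambda2^{-L}$ and $|\xi|\le2^{L+2}$. Hence $|1-e^{-\xi}|\ge2^{-O(L)}$, and computing $\xi$ to absolute error $2^{-O(L)}$ suffices for both $e^{-\xi}$ and $1-e^{-\xi}$. Outside the windows, the factors are exact.

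For a gate $g$, let $g^+$ be its value when all inputs are replaced by their moduli and all sign changes are removed. Define $d(g)=1$ at an input. At a sum, let $d(g)$ be one plus the larger $d$ of its operands. At a product, let it be one plus their total. By induction over the circuit, the computed value $\tilde g$ satisfies

$$
|\tilde g-g|\le\bigl((1+u)^{d(g)}-1\bigr)\,g^+. \tag{7}
$$

A second induction gives $d(g)\le\deg(g)\,(\operatorname{depth}(g)+1)$, where $\deg$ is the formal degree and every input has degree one.

The coefficients in a leaf matrix have degree at most $2$. Each product in the sweeps uses at most one matrix from each position, so $\deg(g)=O(N)$. The depth is at most the size of the circuit. Thus $d(g)\le\mathrm{poly}(N,L)=2^{O(L)}$.

It remains to bound $g^+$ at an output. Lemma 4.4 holds for arbitrary matrices, so it also describes the circuit without signs. Repeating the calculation of (6) gives

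$$
\Phi_i^+=\sum_{m\in\mathcal I}|\omega_m|\sum_{\text{kept }(j,k):\ j>i}\pi_{j,k}\bigl(|b_j|+|b_i|\bigr)\sum_{r=0}^{\min(k,R)}\gamma_{j,k,r}\,[x^r]\prod_{l\in X_{ij}}(1+|b_l|x).
$$

Kept cells have load at most $2L$, so Lemma 4.2(3) bounds the innermost sum by $e^{8L}$. Hence $\Phi_i^+\le4h|\mathcal I|e^{8L}=2^{O(L)}$. By (7), a large enough $C'$ makes the total rounding error, including the final subtraction, at most $2^{-L}$. ∎

## D Implementation and variants

### D.1 Weights of moderate range

A single damped product game can be valued without the tree. In a forward pass, compute $P_i=\prod_{l=1}^{i-1}(1-b_lx)$. In a backward pass, start from $q_{N+1}=q'_{N+1}=0$ and set

$$
q_{j-1}=(1-b_jx)\,q_j+b_j\Gamma_j,\qquad q'_{j-1}=(1-b_jx)\,q'_j-\Gamma_j.
$$

Equation (6) says that $\psi_i=[x^R]\,P_i(q_i+b_iq'_i)$. Each step costs $O(L)$ operations, so the game costs $O(NL)$. The analysis of Appendix C applies without change.

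If the positive weights are within a factor $\kappa$ of one another, then $|\mathcal I|=O(L(L+\log\kappa))$. Running the two passes at each scale gives the guarantee of Theorem 1(a) with $O(NL^2(L+\log\kappa))$ operations.

### D.2 Products of heads

**Proposition D.1.** *Fix $r\ge1$. Let $\hat y_1,\dots,\hat y_r$ be averages of the form (1), with a common order and a common $K$. Suppose each has labels in $[-1,1]$, and its positive weights are within a factor $\kappa$ of one another. Then the values of $\hat y_1\cdots\hat y_r$ can be computed to error $\varepsilon$ with $O(NL^{r+1}(L+\log\kappa)^r)$ operations, where $L=O(\log(N/\varepsilon))$.*

*Proof.* Let $\rho=\varepsilon/(48r)$. Each $\hat y_s$ is within $\rho$ of $-\rho^{-1}\log(1-\rho\hat y_s)$. Apply Theorem 3 with $(10N+11)2^{-L}\le\rho^2$. Then $\hat y_s$ is within $2\rho$ of a combination of at most $V=O(L(L+\log\kappa))$ damped product games, whose coefficients have modulus at most $1/\rho$. We also have $V=O(NL^2)$.

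Multiplying these combinations approximates $\hat y_1\cdots\hat y_r$ uniformly to within $(1+2\rho)^r-1\le\varepsilon/8$. Each of the at most $V^r$ terms is a product game. It is damped, since

$$
|1-aa'|\le|1-a|+|a|\,|1-a'|\le2(1-|aa'|)
$$

whenever $a$ and $a'$ satisfy (4).

Value each term to error $\varepsilon\rho^r/(4V^r)$ by the method of Section D.1. This takes $O(NL)$ operations per term, and (3) completes the proof. ∎

The case $r=2$ covers the squared error of a multi-head attention output at a fixed query, since the square expands into products of pairs of heads.
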